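# Consistency Checking Beyond Bounded Degree: Two Dichotomies on Hereditary Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a consistency checking problem we are given $t$ graphs on a common vertex set, each labelled positive or negative, and must find a set of $k$ vertices that solves exactly the positive ones. Ganian, Khazaliya and Simonov showed that for Independent Set and Dominating Set this is fixed-parameter tractable in $k+t$ on graphs of bounded degree. We determine how far the degree bound can be relaxed.

For every hereditary graph class $\mathcal C$, consistency checking for Independent Set is fixed-parameter tractable in $k+t$ if $\mathcal C$ excludes certain explicit obstructions, and W[1]-hard otherwise. We prove a second dichotomy, with different obstructions, for Annotated Dominating Set, where each sample specifies the vertices to be dominated. Without annotations the algorithm still applies, and the lower bound holds for graphs that are one vertex deletion away from $\mathcal C$. We also show that the running time $(kdt)^{O(k^2)}n^{O(1)}$, previously stated for Independent Set on $n$-vertex graphs of maximum degree $d$, cannot be achieved unless FPT = W[1].

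## 1 Introduction

Proper PAC learning asks for a hypothesis of a prescribed form that explains labelled examples. Its computational core is *consistency checking*: finding a hypothesis that agrees with a given list of samples [14]. Brand, Ganian and Simonov [3] extended this connection to parameterized complexity. Ganian, Khazaliya and Simonov [11] then studied it for graph problems, where the samples are graphs on a common vertex set.

Their last section concerns Independent Set and Dominating Set on samples of maximum degree $d$. With $k$ the solution size and $t$ the number of samples, they show that the first problem is fixed-parameter tractable (FPT) in $k+d+t$, and the second already in $k+d$. On a single graph, both problems are tractable far beyond bounded degree. We ask which of these larger classes remain tractable when there are several samples.

**From One Graph to Several.** Consider Independent Set on star forests. A negative sample demands that the solution contain an edge. If other samples force the solution to contain just one leaf and one centre, the demand is that the chosen leaf belong to the chosen centre. One sample can thus evaluate an arbitrary function, and a few samples can encode the search for a clique.

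This argument needs a pattern that encodes functions. It also needs *padding*: every sample contains all vertices, so those irrelevant to the function must be put where they have no effect. We show that padded patterns are the only source of hardness.

**The Boundary of Tractability.** We define *IS-obstructions* and *DS-obstructions*, each consisting of a pattern of order $m$ and $p$ padding vertices (Section 2.3). A class is *IS-tame* or *DS-tame* if it excludes the respective obstructions for some $m$ and $p$. For every hereditary class $\mathcal C$ and the parameter $k+t$, we prove the following.

1. Consistency checking for Independent Set is FPT on $\mathcal C$ if $\mathcal C$ is IS-tame, and W[1]-hard otherwise (Theorems 10 and 11).
2. Consistency checking for Annotated Dominating Set is FPT on $\mathcal C$ if $\mathcal C$ is DS-tame, and W[1]-hard otherwise (Theorems 13 and 15).
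3. For each fixed $s\ge1$, the second criterion also classifies ordinary Dominating Set on the graphs at vertex deletion distance at most $s$ from $\mathcal C$ (Corollary 16). For $s=0$ we obtain only the algorithm.

In all hard cases, the Exponential Time Hypothesis (ETH) excludes time $f(k+t)\,n^{o((k+t)/\log(k+t))}$. Table 1 shows that the two criteria are incomparable.

| Class of samples | Independent Set | Annotated Dominating Set |
|---|---|---|
| bounded degree; complete multipartite | FPT | FPT |
| star forests; planar; threshold | W[1]-hard | FPT |
| co-bipartite | FPT | W[1]-hard |
| interval | W[1]-hard | W[1]-hard |

*Table 1. Consistency checking parameterized by $k+t$.*

The main step is the algorithm for domination. In a DS-tame class, the set of vertices to be dominated cannot always be reduced to bounded size. We show that, after guessing $p$ solution vertices, it can be reduced to a set whose incidence relation is nearly constant on boundedly many blocks. Any $t$ such relations can be handled together.

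Finally, we prove a lower bound on the dependence on $t$ (Theorem 12). Unless FPT = W[1], it rules out the explicit running time in the last theorem of [11]. The fixed-parameter tractability asserted there is unaffected.

**Related Work.** Our patterns, and the structure of relations that avoid them, come from the study of the speed of hereditary classes by Balogh, Bollobás and Weinreich [2]; see also [1]. Braunfeld and Laskowski [4] proved a model-theoretic counterpart: overlaying two structures that contain such patterns can define arbitrary graphs. That boundary concerns all of first-order logic and differs from both of ours. For example, complete multipartite graphs contain arbitrarily large patterns and are tractable here.

For a single graph, Dreier, Mählmann and Siebertz [8] classify both problems according to which of matchings, co-matchings and half-graphs are excluded. Each of their hard cases exhibits some hard class, whereas our lower bounds apply to every hereditary class that is not tame.

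Removing redundant vertices from the set to be dominated goes back to the domination cores of Dawar and Kreutzer [6]. Fabiański et al. [9] compute cores of bounded size on semi-ladder-free classes. Cheng, Mock and Rossmanith [5] solve Dominating Set whenever the domination relation between $k$-tuples and vertices has no long co-matching, and characterize this condition by forbidden semi-induced subgraphs. Those classes are DS-tame with $p=0$. Our redundancy test and the first case of Lemma 14 are close to their arguments. The new ingredient is the treatment of cores of unbounded size.

## 2 Preliminaries

Graphs are finite and simple, and $[m]=\{1,\dots,m\}$. A class is *hereditary* if it is closed under isomorphism and induced subgraphs. A vertex $x$ *dominates* $c$ if $c\in N[x]$. A set $X$ dominates a set $Z$ if $Z\subseteq N[X]$.

### 2.1 Consistency Checking

Let $\mathcal C$ be a graph class. Membership of the samples in $\mathcal C$ is a promise, and $n=|V|$.

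> **ConsCheck: Independent Set[$\mathcal C$]**
>
> **Input:** An integer $k$, graphs $G_1,\dots,G_t\in\mathcal C$ on a vertex set $V$, and labels $\lambda_i\in\{0,1\}$.
>
> **Parameter:** $k+t$.
>
> **Output:** A set $X\subseteq V$ of size $k$ that is independent in $G_i$ exactly when $\lambda_i=1$, if one exists.

> **ConsCheck: Annotated Dominating Set[$\mathcal C$]**
>
> **Input:** As above, together with sets $Z_1,\dots,Z_t\subseteq V$.
>
> **Parameter:** $k+t$.
>
> **Output:** A set $X\subseteq V$ of size $k$ that dominates $Z_i$ in $G_i$ exactly when $\lambda_i=1$, if one exists.

ConsCheck: Dominating Set[$\mathcal C$] is the case where every $Z_i$ equals $V$. All our lower bounds hold for deciding whether a solution exists.

### 2.2 Patterns and Decompositions

We consider relations $\rho\subseteq L\times R$, where $L$ and $R$ may intersect, and also view them as 0/1-matrices.

**Definition 1.** Sets $A\subseteq L$ and $B\subseteq R$ form a *pattern of order $m$* if each can be indexed, without repetitions, in one of the following ways.

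- *Ladder:* $A=\{a_1,\dots,a_m\}$, $B=\{b_1,\dots,b_m\}$, and $a_i$ is related to $b_j$ if and only if $j\le i$.
- *Stars:* one set consists of *centres* $u_i$ and the other of *leaves* $v_{j,s}$, for $i,j,s\in[m]$, and $u_i$ is related to $v_{j,s}$ if and only if $i=j$.
- *Co-stars:* as for stars, with the condition $i\ne j$.

Leaves are indexed by a grid, so we need a Ramsey theorem for grids. A *subgrid of order $m$* of $[M]^2$ consists of $m$ rows and $m$ points in each of them. The columns used may differ between rows. We re-index it by $[m]^2$, preserving order. The *type* of an ordered pair $(g,g')$ of distinct points says whether $g'$ lies in an earlier row than $g$, in a later row, earlier in the same row, or later in the same row.

**Lemma 2.** *For all $m$ and $r$ there is a computable $M$ such that every $r$-colouring of the ordered pairs of distinct points of $[M]^2$ has a subgrid of order $m$ on which the colour depends only on the type.*

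*Proof.* Give each unordered pair the colours of its two orientations, in lexicographic order. Fix sufficiently many rows. By Ramsey's theorem, shrink each of them so that its pairs have a single colour. Apply the bipartite Ramsey theorem to each pair of fixed rows in turn, so that the pairs between them have a single colour. For large $M$, at least $m$ points remain in each row. Keep the rows with the most frequent internal colour, and apply Ramsey's theorem to the colours between rows. ∎

A *$q$-decomposition* of $\rho$ consists of partitions of $L$ and $R$ into at most $q$ classes each, and a relation $\sigma\subseteq L\times R$ that is constant on each product of two classes. We require that $\rho$ and $\sigma$ differ in at most $q$ entries of every row and every column.

The next lemma is a matrix version of the structure theory in [1, 2]. We include a proof because we need an algorithm.

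**Lemma 3.** *There are computable functions $f,q$ and an algorithm that, given $\rho$ and $m$, outputs a pattern of order $m$ or a $q(m)$-decomposition in time $f(m)(|L|+|R|)^{O(1)}$.*

*Proof.* We use a theorem of Ding, Oporowski, Oxley and Vertigan [7]; see also [8, Theorem 1]. There is a computable $Q=Q(m)$ such that every 0/1-matrix with $Q$ distinct rows contains, up to permutations, the $m\times m$ identity matrix, its complement, or the ladder of order $m$. Put $D=m2^Q$.

Suppose we have $Q$ rows, any two of which differ in at least $D$ columns. Group the columns by their entries in these rows, and call a group *heavy* if it has at least $m$ members. Fewer than $D$ columns lie outside heavy groups. Hence the $Q$ rows remain distinct if we keep just one column from each heavy group. Find one of the three submatrices by brute force. A ladder is already a pattern. In the other two cases, replacing each column by $m$ members of its group gives stars or co-stars.

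Greedily compute a maximal set $L_0$ of rows that pairwise differ in at least $D$ columns. Compute $R_0$ symmetrically. If either set has at least $Q$ members, we obtain a pattern. Otherwise, every row $x$ has a representative $\hat x\in L_0$ from which it differs in fewer than $D$ entries. Likewise, every column $y$ has a representative $\hat y\in R_0$.

Classify the rows $x$ by $\hat x$ and their entries in the columns $R_0$. Classify the columns symmetrically. Each side has at most $K=Q2^Q$ classes. On a product $S\times T$ of classes, the values $u=\rho(\hat x,y)$ and $v=\rho(x,\hat y)$ do not depend on $(x,y)$. Each row of this block has fewer than $D$ entries different from $u$. Each column has fewer than $D$ entries different from $v$.

If $u=v$, let $\sigma$ take this value on the block. If $u\neq v$, every entry differs from one of them, so $|S||T|<D(|S|+|T|)$. Thus $|S|<2D$ or $|T|<2D$. Let $\sigma=u$ in the first case and $\sigma=v$ otherwise. In all cases, every row and column of the block deviates from $\sigma$ in fewer than $2D$ entries. We may therefore take $q=2DK$. ∎

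**Lemma 4.** *Suppose we are given a set $V$, some subsets of $V$, and $t$ relations between subsets of $V$, each with a $q$-decomposition. For a first-order formula $\varphi$ over these sets and relations, we can find a satisfying tuple, or determine that none exists, in time $f(|\varphi|,q,t)|V|^{O(1)}$ for a computable $f$.*

*Proof.* Introduce a unary predicate for each class, and a binary predicate for each symmetric difference $\rho_i\triangle\sigma_i$. Each $\rho_i$ has a quantifier-free definition from these predicates. The resulting structure has a Gaifman graph of degree at most $2qt$. First-order model checking is FPT in the formula length plus this degree [15; 10, Chapter 12]. To find a tuple, fix its entries one at a time using additional unary predicates. ∎

### 2.3 Obstructions

**Definition 5.** An *$(m,p)$-IS-obstruction* in a graph consists of disjoint vertex sets $A,B,P$ such that:

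- $A$ and $B$ form a pattern of order $m$ of the adjacency relation, and
- $P$ is an independent set of size $p$ with no neighbour in $A\cup B$.

**Definition 6.** An *$(m,p)$-DS-obstruction* consists of disjoint vertex sets $A,B,C,P$ such that $|P|=p$, no vertex of $P$ is adjacent to a vertex of $C$, and one of the following holds.

- *Double ladder:* $A,B,C$ consist of vertices $a_i,b_i,c_i$ for $i\in[m]$. The vertex $a_i$ is adjacent to $c_j$ if and only if $j\le i$, and $b_i$ is adjacent to $c_j$ if and only if $j>i$.
- *Pattern with selectors:* $A$ and $C$ form a pattern of order $m$ of the adjacency relation, and $B=\{b_c:c\in C\}$. The *selector* $b_c$ is adjacent to all vertices of $C$ except $c$.

Adjacencies that are not mentioned are arbitrary. In a double ladder, $\{a_i,b_j\}$ dominates $C$ exactly when $j\le i$. With selectors, $\{a,b_c\}$ dominates $C$ exactly when $a$ is adjacent to $c$. So in both cases,

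$$A\text{ and }B\text{ form a pattern of order }m\text{ of the relation “}\{a,b\}\text{ dominates }C\text{”.}\tag{1}$$

A class is *IS-tame* if, for some $m$ and $p$, none of its graphs contains an $(m,p)$-IS-obstruction. Otherwise it is *IS-wild*. We define *DS-tame* and *DS-wild* in the same way.

The entries of Table 1 can now be checked directly.

- An IS-obstruction of order $m\ge2$ has a vertex of degree at least $m$. A DS-obstruction has $K_{\lfloor m/2\rfloor,\lfloor m/2\rfloor}$ as a subgraph. So bounded degree implies IS-tameness, and excluding a biclique as a subgraph implies DS-tameness.
- Star forests contain stars, and threshold graphs contain ladders, together with any number of isolated vertices. These classes and their superclasses are IS-wild.
- A DS-obstruction of order 2 contains four vertices $x,y,c,c'$ with edges $xc,yc'$ and non-edges $xc',yc$. Threshold graphs do not.
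- In a complete multipartite graph, the non-neighbours of a vertex are pairwise non-adjacent twins. This excludes both obstructions for $(m,p)=(2,1)$.
- Co-bipartite graphs have no independent set of size 3. They contain all DS-obstructions in which $C$ and $A\cup B\cup P$ are cliques.
- The points $c_j=j$ and intervals $a_i=[0,i]$, $b_i=[i+1,m+1]$ form a double ladder. It can be padded by distant intervals.

Our algorithms first find obstructions whose sets overlap. A *loose* IS-obstruction allows $A$ and $B$ to intersect. A *loose* DS-obstruction allows its four sets to intersect, with "is adjacent to $c$" replaced by "dominates $c$" for every $c\in C$.

**Lemma 7.** *Let $m^*=2m(6m^2+2p+1)$. Every loose $(m^*,p)$-obstruction contains an $(m,p)$-obstruction for the same problem.*

*Proof.* We keep $P$ and choose the other vertices greedily. If there are selectors, a vertex $c\in C$ is always chosen together with $b_c$. These two vertices are distinct, because $c$ dominates itself.

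For stars and co-stars, choose $m$ centres and then $m$ leaves of each. For ladders and double ladders, cut $[m^*]$ into $2m$ consecutive intervals of equal length. Take the $i$-th vertex of $C$ (of $B$, for an IS-obstruction) from interval $2i-1$. Take the $i$-th vertex of $A$, and in a double ladder also that of $B$, from interval $2i$.

Any such choices satisfy the required conditions, and each step has at least $6m^2+2p+1$ options. We must avoid $P$ and at most $3m^2$ previously chosen vertices. Each of these rules out at most two options. So all vertices can be chosen distinct, and then domination coincides with adjacency. ∎

The reductions must construct obstructions efficiently. The *kind* of an obstruction specifies the case of Definition 5 or 6, the pattern, and which side holds the centres. In an $(m,m)$-obstruction, index $P$ by $[m]$ and give each $b_c$ the index of $c$. Call the obstruction *regular* if the adjacency of two of its vertices depends only on:

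- the sets containing them,
- the comparison ($<$, $=$ or $>$) of their first indices, and
- the comparison of their second indices, when both exist and the first indices agree.

The graph induced by a regular obstruction is thus determined by $m$, the kind, and one of finitely many adjacency tables.

**Lemma 8.** *Let $\mathcal C$ be hereditary and wild for one of the two problems. For some kind and table, $\mathcal C$ contains the corresponding regular $(m,m)$-obstruction for every $m$. In particular, a graph of $\mathcal C$ with a specified $(m,p)$-obstruction can be constructed in time polynomial in $m+p$.*

*Proof.* Take an $(M,M)$-obstruction for large $M$. Assign to each point $(i,s)\in[M]^2$ a tuple with one vertex from each set of the obstruction, namely the one indexed by $i$ or by $(i,s)$. Colour a pair of points by all adjacencies within and between their tuples. Lemma 2 gives a subgrid of order $m+1$ on which the colour depends only on the type.

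Discard the last row and the last point of every other row. Adjacencies inside a tuple are the same for all remaining points, since they are recorded in the colour of a pair with a point in the discarded row. The remaining vertices therefore form a regular $(m,m)$-obstruction.

Some kind and table occur for infinitely many $m$, and by heredity for all $m$. They can be built into the algorithm. An $(m,p)$-obstruction is obtained by restricting the one of order $\max(m,p)$. ∎

Lemma 8 also makes tameness decidable for classes given by finitely many forbidden induced subgraphs. Indeed, an $s$-vertex graph occurs in a regular obstruction of a given kind and table if and only if it occurs in the one of order $s$.

### 2.4 A Source of Hardness

An instance of Projections consists of disjoint non-empty sets $V_1,\dots,V_h$, with $h\ge2$, and $r$ constraints. A constraint is a function $\pi\colon V_\alpha\to V_\beta$ with $\alpha\ne\beta$. The task is to choose $x_\gamma\in V_\gamma$ for all $\gamma$ so that $\pi(x_\alpha)=x_\beta$ for every constraint.

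Partitioned Subgraph Isomorphism with $e$ pattern edges and no isolated pattern vertices reduces to this problem with $h+r\le5e$. Use one set of candidates for each pattern vertex and each pattern edge, and map candidate edges to their endpoints. The former problem is W[1]-hard, and under ETH has no algorithm with running time $f(e)n^{o(e/\log e)}$ [13]. Hence the same holds for Projections with parameter $h+r$.

Fix a pattern and a function $\pi\colon S\to T$. A *test* places $S$ injectively on one side of the pattern and $T$ on the other, and specifies a bit. A pair $(x,y)\in S\times T$ *passes* if its two places are related exactly when the bit is 1.

**Lemma 9.** *If the pattern has order at least $|S|+|T|$, we can compute in polynomial time at most two tests such that $(x,y)$ passes all of them if and only if $\pi(x)=y$.*

*Proof.* For stars, place $T$ on centres and each $x\in S$ on its own leaf of the centre holding $\pi(x)$. Use the bit 1. For co-stars, use the same placement and the bit 0.

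For a ladder, order $T$ linearly and insert the elements of $\pi^{-1}(y)$ directly after each $y$. Place the $i$-th element of this list on $a_i$ if it belongs to $S$, and on $b_i$ otherwise. With the bit 1, this tests $y\le\pi(x)$. Reversing the order of $T$ gives a test for $y\ge\pi(x)$. ∎

*Placing* a set $V$ injectively in a graph $O$ defines a graph on $V$: two vertices are adjacent when their places are. If $O$ belongs to a hereditary class, so does this graph.

## 3 Consistency Checking for Independent Set

We begin with the lower bound.

**Theorem 10.** *If $\mathcal C$ is hereditary and IS-wild, then ConsCheck: Independent Set[$\mathcal C$] is W[1]-hard. Under ETH, it has no algorithm with running time $f(k+t)\,n^{o((k+t)/\log(k+t))}$.*

*Proof.* We reduce from Projections.

*Construction.* Let $V=\{z\}\cup V_1\cup\dots\cup V_h$, where $z$ is new, and let $k=h+1$. By Lemma 8, construct a graph of $\mathcal C$ with an $(n,n)$-IS-obstruction $A,B,P$. All samples are obtained by placing $V$ in this graph.

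Some vertex of the pattern has at least $n$ neighbours on the other side. For each $\gamma\in[h]$, create a negative sample by placing $z$ on this vertex, $V_\gamma$ on such neighbours, and all other vertices in $P$.

For each constraint $\pi\colon V_\alpha\to V_\beta$ and each of its tests from Lemma 9, place $V_\alpha$ and $V_\beta$ as the test prescribes. Place all other vertices in $P$. The label is the opposite of the test's bit. In total, $t\le h+2r$.

*Correctness.* In the sample for $\gamma$, every edge lies inside $V_\gamma\cup\{z\}$. A solution $X$ must therefore contain two vertices of this set. If $z\notin X$, this requires $2h>k$ vertices. Hence $X=\{z,x_1,\dots,x_h\}$ with $x_\gamma\in V_\gamma$. Conversely, every set of this form is consistent with these $h$ samples.

In a sample created for a test, the only possible edge inside such a set is $x_\alpha x_\beta$. Thus $X$ is consistent with the sample exactly when $(x_\alpha,x_\beta)$ passes the test. By Lemma 9, the two instances are equivalent. The reduction takes polynomial time and $k+t=O(h+r)$, which gives both claims. ∎

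The matching algorithm uses part of the solution as padding.

**Theorem 11.** *Given $m$ and $p$, ConsCheck: Independent Set on samples without $(m,p)$-IS-obstructions can be solved in time $f(k,t,m,p)\,n^{p+O(1)}$ for a computable $f$. In particular, it is FPT on every IS-tame class.*

*Proof.* If $k\le p$, use brute force. Otherwise, branch over all sets $Y\subseteq V$ of size $p$, and look for a solution $X\supseteq Y$. If $Y$ contains an edge of a positive sample, discard the branch. If it contains an edge of a negative sample, that sample is satisfied and can be dropped.

For each remaining sample, let $W_i=V\setminus N_{G_i}[Y]$. A set $X\supseteq Y$ is independent in $G_i$ if and only if

$$X\setminus Y\subseteq W_i\quad\text{and}\quad X\setminus Y\text{ is independent in }G_i[W_i].\tag{2}$$

The adjacency relation on $W_i\times W_i$ has no pattern of order $m^*$. Such a pattern would form a loose obstruction with $P=Y$, contradicting Lemma 7. Hence Lemma 3 returns a $q(m^*)$-decomposition of this relation.

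We now seek $k-p$ distinct vertices outside $Y$ for which (2) holds exactly when $\lambda_i=1$. This is a first-order condition of length bounded in $k$ and $t$, so Lemma 4 applies. ∎

Maximum degree $d\ge1$ is the case $m=d+1$, $p=0$, so we recover fixed-parameter tractability in $k+d+t$. The last theorem of [11] states the stronger bound $(kdt)^{O(k^2)}n^{O(1)}$. Its proof counts $2^{k^2}$ templates, although their edges carry labels that are sets of negative samples. We show that the bound itself cannot hold unless FPT = W[1]. The proof combines the Set Cover reduction of [11] with a standard encoding over a universe of logarithmic size (see, e.g., [12]).

**Theorem 12.** *Unless FPT = W[1], no algorithm solves ConsCheck: Independent Set in time $f(k)\,t^{g(k)}n^{O(1)}$ for computable $f$ and $g$. This holds even if all samples are negative and have maximum degree at most 1.*

*Proof.* Take an instance of Projections with $N$ elements in total.

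*Construction.* Identify the elements with distinct binary strings of length $\ell=\lceil\log_2N\rceil$. For each element $x$, create two vertices, and let $e_x$ denote this pair. Put $k=2h$. For each $\gamma\in[h]$, add a negative sample with edge set $\{e_x:x\in V_\gamma\}$. For each constraint $\pi\colon V_\alpha\to V_\beta$, position $j\in[\ell]$ and bit $b$, add a negative sample with edge set

$$\{e_x:x\in V_\alpha,\ \pi(x)[j]=b\}\ \cup\ \{e_y:y\in V_\beta,\ y[j]\ne b\}.$$

*Correctness.* The $k$-sets consistent with the first $h$ samples are exactly the sets $e_{x_1}\cup\dots\cup e_{x_h}$ with $x_\gamma\in V_\gamma$. Such a set contains an edge of both samples for $\pi$ and $j$ exactly when $\pi(x_\alpha)[j]=x_\beta[j]$. The instances are therefore equivalent.

We have $t=h+2r\ell$. Since $(\log N)^a\le f'(a)N$ for a computable $f'$, the assumed algorithm would be a fixed-parameter algorithm for Projections. ∎

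## 4 Consistency Checking for Dominating Set

On bounded degree, [11] solves this problem without using $t$ as a parameter. Already on star forests, $t$ is needed. Given a graph $F$ with at least $2k+4$ vertices, create for each edge $uv$ a negative sample on $V(F)$. It consists of two disjoint stars with centres $u$ and $v$, each with more than $k$ leaves. A $k$-set dominates this sample exactly when it contains both centres. The solutions are thus the independent $k$-sets of $F$.

We now turn to the parameter $k+t$. Write $\mathcal C^{+s}$ for the class of graphs that belong to $\mathcal C$ after deleting at most $s$ vertices.

**Theorem 13.** *If $\mathcal C$ is hereditary and DS-wild, then ConsCheck: Annotated Dominating Set[$\mathcal C$] and ConsCheck: Dominating Set[$\mathcal C^{+1}$] are W[1]-hard. Under ETH, neither has an algorithm with running time $f(k+t)\,n^{o((k+t)/\log(k+t))}$.*

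*Proof.* Take an instance of Projections, and let $m=1+\sum_{\gamma=1}^h|V_\gamma|$. We first treat the annotated problem.

*Construction.* Let $V_0=\{z\}$ for a new vertex $z$, and let $W$ be a set of $m^2$ further vertices. Since $m^2\ge2(h+1)$, we can fix distinct vertices $w_\gamma,w'_\gamma\in W$ for $0\le\gamma\le h$. Put $V=W\cup V_0\cup\dots\cup V_h$ and $k=h+1$.

By Lemma 8, construct a graph of $\mathcal C$ with an $(m,n)$-DS-obstruction $A,B,C,P$. We have $|C|\le|W|$, and some $c\in C$ has at least $m-1$ neighbours in $A\cup B$. We create two kinds of samples.

- *Selection samples.* For $0\le\gamma\le h$ and $w\in\{w_\gamma,w'_\gamma\}$, place $w$ on $c$, the set $V_\gamma$ on neighbours of $c$, and all other vertices in $P$. The sample is positive, and its set to be dominated is $\{w\}$.
- *Test samples.* For each constraint $\pi\colon V_\alpha\to V_\beta$, apply Lemma 9 to the pattern in (1). For each test, place $V_\alpha$ and $V_\beta$ as prescribed. Place $|C|$ vertices of $W$ on $C$, and all other vertices in $P$. The vertices placed on $C$ are to be dominated, and the label is the test's bit.

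In total, $t\le2(h+1)+2r$.

*Correctness.* In a selection sample, $N[w]=V_\gamma\cup\{w\}$. So for each $\gamma$, a solution $X$ meets $V_\gamma$ or contains both $w_\gamma$ and $w'_\gamma$. The $h+1$ sets $V_\gamma\cup\{w_\gamma,w'_\gamma\}$ are disjoint and $|X|=h+1$. Hence $X=\{z,x_1,\dots,x_h\}$ with $x_\gamma\in V_\gamma$. Conversely, every set of this form satisfies the selection samples.

In a test sample, all vertices of such a set other than $x_\alpha$ and $x_\beta$ are placed in $P$, and dominate nothing in $C$. By (1), the set is consistent with the sample exactly when $(x_\alpha,x_\beta)$ passes the test. The instances are thus equivalent.

*Removing the annotations.* In each sample $(G_i,Z_i)$, add all missing edges between $z$ and the other vertices of $V\setminus Z_i$. The new graph lies in $\mathcal C^{+1}$. Since $z\notin Z_i$, the neighbourhoods of the vertices in $Z_i$ are unchanged.

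A set dominating $V$ also dominates $Z_i$, so the selection samples still force the form $\{z,x_1,\dots,x_h\}$. A set containing $z$ dominates $V$ exactly when it dominates $Z_i$. The solutions are therefore unchanged. Both reductions take polynomial time and have $k+t=O(h+r)$. ∎

Unlike for Independent Set, a tame class may contain large padded patterns. Star forests are an example. The next lemma shows that in a tame class every large padded pattern contains a vertex whose domination need not be checked.

Call a vertex set $C$ *$k$-irredundant* if, for each $c\in C$, some set of at most $k$ vertices of the graph dominates $C\setminus\{c\}$ but not $c$.

**Lemma 14.** *For all $k,m\ge1$ there is a computable $M=M(k,m)$ with the following property. Suppose that $A$ and $C$ form a pattern of order $M$ of the relation "$a$ dominates $c$", and that $C$ is $k$-irredundant. Then the graph contains a loose $(m,0)$-DS-obstruction $A',B',C',\emptyset$ with $C'\subseteq C$.*

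*Proof.* For each $c\in C$, write a set witnessing irredundance as a tuple $(x^1_c,\dots,x^k_c)$, repeating entries if necessary. No $x^j_c$ dominates $c$. Colour each ordered pair $(c,c')$ of distinct vertices by the non-empty set

$$\{j\in[k]:x^j_c\text{ dominates }c'\}.$$

We will use the following observation. Let $c_1,\dots,c_{m+1}$ be a sequence in which $(c_i,c_l)$ has colour $J$ whenever $l<i$, and colour $J'$ whenever $l>i$. If $J\cap J'=\emptyset$, choose $j\in J$ and $j'\in J'$. Put $a_i=x^j_{c_{i+1}}$ and $b_i=x^{j'}_{c_i}$ for $i\in[m]$. Then $a_i$ dominates $c_l$ exactly when $l\le i$, and $b_i$ dominates $c_l$ exactly when $l>i$. This is a loose double ladder. So we may assume that $J\cap J'\neq\emptyset$ for every such sequence.

*Case 1: the pattern is a ladder, or $C$ is its set of centres.* Ramsey's theorem gives a sequence as above, listed in the order of the pattern's indices. For $j\in J\cap J'$, the vertices $x^j_{c_i}$ are selectors for this sequence. Restricting the pattern to the indices of $c_1,\dots,c_m$, and to $m$ leaves per centre if there are leaves, gives the obstruction.

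*Case 2: $C$ is the set of leaves.* By Lemma 2, pass to a subgrid $(c_{i,s})_{i,s\in[m+1]}$ on which the colour depends only on the type. Let $J_\uparrow$ and $J_\downarrow$ be the colours for an earlier and a later row. Let $J_\leftarrow$ and $J_\rightarrow$ be those for an earlier and a later point in the same row. Applying the observation to one row and to the first column, we obtain

$$j\in J_\leftarrow\cap J_\rightarrow\qquad\text{and}\qquad j'\in J_\uparrow\cap J_\downarrow.$$

If $j\in J_\uparrow\cap J_\downarrow$, the vertices $x^j_c$ are selectors for the entire subgrid. Together with the centres of its rows, they give the obstruction.

Otherwise, we build a different pattern on $C'=\{c_{i,1}:i\in[m]\}$. The vertices $x^{j'}_c$ for $c\in C'$ are selectors for this set. For $i,s\in[m]$, let $y_{i,s}=x^j_{c_{i,s+1}}$. This vertex dominates all of row $i$ except $c_{i,s+1}$. In particular, it dominates $c_{i,1}$, and $y_{i,1},\dots,y_{i,m}$ are distinct. There are two possibilities.

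- If $j$ lies in neither $J_\uparrow$ nor $J_\downarrow$, then $y_{i,s}$ dominates $c_{l,1}$ exactly when $l=i$. The vertices $y_{i,s}$ are then all distinct, and are the leaves of stars with centres $C'$.
- If $j$ lies in exactly one of them, then $y_{i,1}$ dominates $c_{l,1}$ exactly when $l\le i$, or exactly when $l\ge i$. The vertices $y_{i,1}$ form a ladder with $C'$, after reversing the indices in the second case.

Either way, we have a pattern of order $m$ with selectors. ∎

**Theorem 15.** *Given $m$ and $p$, ConsCheck: Annotated Dominating Set on samples without $(m,p)$-DS-obstructions can be solved in time $f(k,t,m,p)\,n^{p+O(1)}$ for a computable $f$. In particular, it is FPT on every DS-tame class.*

*Proof.* If $k\le p$, use brute force. Otherwise, branch over all sets $Y\subseteq V$ of size $p$, and look for a solution $X\supseteq Y$. Remove $N_{G_i}[Y]$ from every $Z_i$. This does not affect which supersets of $Y$ dominate $Z_i$.

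Let $M=M(k,m^*)$ be given by Lemmas 7 and 14. We process each sample separately. Apply Lemma 3, with order $M$, to the relation

$$\rho_i=\{(x,c)\in V\times Z_i:x\text{ dominates }c\text{ in }G_i\}.$$

If it returns a decomposition, we are done with this sample. Suppose it returns a pattern with sides $A\subseteq V$ and $C\subseteq Z_i$.

The set $C$ is not $k$-irredundant. Otherwise, Lemma 14 would give a loose $(m^*,0)$-DS-obstruction with $C'\subseteq Z_i$. No vertex of $Y$ dominates a vertex of $Z_i$, so we could add $P=Y$. Lemma 7 would then yield an $(m,p)$-DS-obstruction in $G_i$.

Hence there is a vertex $c\in C$ such that every set of at most $k$ vertices dominating $C\setminus\{c\}$ also dominates $c$. We can find it in fixed-parameter time. Since $|C|\le M^2$, there are at most $2^{M^2}$ distinct sets $N[x]\cap C$, and we try all unions of at most $k$ of them. Delete $c$ from $Z_i$. This does not change which $k$-sets dominate $Z_i$, so it is safe for both positive and negative samples. Then apply Lemma 3 again.

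After at most $n$ deletions per sample, every $\rho_i$ has a $q(M)$-decomposition. It remains to find distinct vertices $x_1,\dots,x_k$ that include $Y$ and satisfy

$$\forall c\,\Big(c\in Z_i\ \rightarrow\ \bigvee_{j\in[k]}\rho_i(x_j,c)\Big)$$

exactly for those $i$ with $\lambda_i=1$. Lemma 4 does this within the claimed time. ∎

**Corollary 16.** *Let $\mathcal C$ be hereditary. If $\mathcal C$ is DS-tame, then ConsCheck: Dominating Set[$\mathcal C^{+s}$] is FPT for every fixed $s\ge0$. If $\mathcal C$ is DS-wild, it is W[1]-hard for every $s\ge1$.*

*Proof.* Deleting $s$ vertices from an $(m+s,p+s)$-obstruction leaves an $(m,p)$-obstruction: discard the first index of every deleted vertex outside $P$. So $\mathcal C^{+s}$ is DS-tame whenever $\mathcal C$ is. Apply Theorems 13 and 15. ∎

## 5 Concluding Remarks

Both dichotomies transfer to proper PAC learning by the standard correspondence [3, 14], with $k$ and the support size $t$ of the hidden distribution as parameters. On a tame class, draw $O((k\log n+\log(1/\delta))/\varepsilon)$ samples, discard repetitions, and run the consistency algorithm. On a wild hereditary class, a fixed-parameter learner could be run on the uniform distribution over $t$ samples with $\varepsilon<1/t$. This would give a randomized fixed-parameter algorithm for a W[1]-hard problem.

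We have not classified unannotated Dominating Set on $\mathcal C$ itself, and the criterion there must be different. Consider complete multipartite graphs with added isolated vertices. This class is DS-wild: put a centre, its leaves and its selector in each part, and pad with isolated vertices.

Nevertheless, the unannotated problem is FPT on this class. A sample with more than $k$ isolated vertices has no dominating $k$-set, and the other samples have at most $kt$ isolated vertices in total. Either the solution lies among these, and brute force finds it, or we can guess a solution vertex outside them. In each sample, this vertex leaves only isolated vertices and one set of twins undominated. The remaining domination relation has a 2-decomposition, so Lemma 4 applies. Finding the exact boundary for the unannotated problem remains open, as does reducing the large parameter dependence that our algorithms inherit from Ramsey's theorem and model checking.
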